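# Exact Asymptotics of Variational Bayes in Discrete Latent Variable Models: Free Energy, Generalization Error, and Sparsity of LDA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one asymptotic theory of variational Bayesian (VB) learning for finite discrete latent variable models with conjugate Dirichlet priors. The model is fixed, the true distribution is any distribution that the model can represent, and the free energy is minimized globally. For all hyperparameters, we determine the coefficient of $\log n$ in the free energy: it is the least average cost of a chain of submodels compatible with the truth. We prove that the remainder converges in distribution, that the expected generalization error is $\gamma/n+o(1/n)$, and that an equation of state connects the errors to the free energy. For sufficiently small hyperparameters and almost every positive truth in a nonredundant proper submodel, VB attains the oracle error and has smaller asymptotic cumulative error than exact Bayesian prediction. For latent Dirichlet allocation (LDA) with fixed numbers of documents and word types, we obtain the exact threshold above which no topic is emptied.

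## 1 Introduction

For exact Bayesian learning in singular models there is a general theory [1]. One number, the real log canonical threshold, governs both the free energy and the generalization error. Its value for LDA under priors that are positive and bounded is given in [2].

VB learning has been studied mostly one model at a time [3]. Asymptotic forms or bounds for its free energy are known for mixtures [4, 5], hidden Markov models [6], and Bayesian networks [7]. Weak limits were obtained recently for mixtures [8]. General results include an upper bound through the complete-data model [9] and an analysis of mean-field bounds in normal crossing form [10]. The generalization error was derived for linear neural networks [11]. We know of no general theorem giving either quantity exactly for latent variable models.

Our starting point is the analysis of LDA by Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [12]. They allow zeros in the true parameters, and they write the free energy in terms of the support of the VB solution. Their formula treats each expected count as either bounded or proportional to the sample size. Their sparsity thresholds come from examining the split of a true topic.

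We show that support counting gives an exact and general theory once a single support is replaced by a *chain* of supports, one for each order of magnitude. All results below concern a fixed finite model, a realizable truth, and the global minimizer.

- Theorem 1 gives the free energy up to $O_p(1)$, and the orders of the expected counts. No identifiability, positivity or genericity is assumed.
- Theorem 2 gives the limit law, the $\gamma/n$ law for the generalization error, and an equation of state.
- When all hyperparameters are below $1/2$, the chain collapses to one support, as in [12] (Corollary 1). Above $1/2$ this can fail, even for LDA (Proposition 1).
- Theorem 3 shows that, for small hyperparameters and almost every positive truth in a nonredundant proper submodel, VB predicts better than the posterior that it approximates.
- Theorem 4 gives the sparsity threshold of LDA for every realizable truth. It depends on the zeros of the word–document matrix, and not on those of its factors.

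Theorems 1, 2 and 4 also cover partially Bayesian (PB) learning and MAP estimation, provided the point-estimated parameters have hyperparameters above $1$. Section 2 sets up the problem, Section 3 states the results, and the appendices contain the proofs.

## 2 Formulation

### 2.1 Discrete Latent Variable Models

The parameter $\theta=(\theta_i)$ ranges over a product $\Omega$ of probability simplices, which we call *blocks*. Each block has at least two coordinates. We write $i\in j$ if coordinate $i$ belongs to block $j$, and $u_{(j)}=\sum_{i\in j}u_i$ for any vector $u$. The observed variable $x$ and the hidden variable $y$ take finitely many values, and

$$p(x,y|\theta)=b(x,y)\prod_i\theta_i^{A_i(x,y)}. \tag{1}$$

Here $b\ge0$, the $A_i$ are nonnegative integers, and (1) sums to one for every $\theta\in\Omega$. We also use (1), its marginal $p(x|\theta)$ and its conditional $p(y|x,\theta)$ for unnormalized $\theta$. The blocks have independent Dirichlet priors with parameters $\alpha_i>0$. The expected usage of coordinate $i$ is

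$$\mu_i(\theta)=\sum_{x,y}A_i(x,y)\,p(x,y|\theta).$$

The class (1) contains all discrete Bayesian networks with hidden nodes and possibly shared tables. Examples are latent class models and hidden Markov models for sequences of a fixed length.

It also contains LDA with $M$ documents of length $n$, vocabulary size $L$, and $H$ topics. One observation consists of one token from each document. The blocks are the rows of $\Theta\in\mathbb R^{M\times H}$, with hyperparameter $\alpha$, and the columns of $B\in\mathbb R^{L\times H}$, with hyperparameter $\eta$. The word probabilities are $P=B\Theta^\top$. The usages of $\Theta_{m,h}$ and $B_{l,h}$ are $\Theta_{m,h}$ and $B_{l,h}\sum_m\Theta_{m,h}$.

The data $x_1,\dots,x_n$ are i.i.d. from $p^*=p(\cdot|\theta^*)$, where $\theta^*\in\Omega$ is arbitrary. Let $\mathcal X^*$ be the support of $p^*$, and let $\bar p$ be the empirical distribution. Put

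$$S=-\sum_{k=1}^n\log p^*(x_k),\qquad \xi_n(x)=\sqrt n\,\frac{\bar p(x)-p^*(x)}{\sqrt{p^*(x)}}\quad(x\in\mathcal X^*).$$

The vector $\xi_n$ has bounded moments of all orders. It converges in distribution to a standard Gaussian vector $\xi$ on $V=\{v\in\mathbb R^{\mathcal X^*}:v\perp\sqrt{p^*}\}$.

### 2.2 VB, PB and MAP Learning

VB learning minimizes the free energy over posteriors of the form $q(\theta)q(y_1,\dots,y_n)$. We also allow some blocks to be restricted to point masses, whose infinite entropy term is dropped. **On such blocks we assume $\alpha_i>1$.** In LDA, point estimation of $B$, of $\Theta$, or of both gives PBA, PBB, or MAP learning [12]. Set

$$(a_i,\omega_j)=\begin{cases}(\alpha_i,\ 1/2)&\text{on an integrated block},\\ (\alpha_i-1,\ 0)&\text{on a point-estimated block}.\end{cases}$$

By conjugacy, the optimal $q(\theta)$ is described by a vector $u\ge0$ of expected counts. An integrated block has law $\mathrm{Dir}(\alpha+u)$, and a point-estimated block is the mode of that law. In both cases, define

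$$\hat\theta_i=\langle\theta_i\rangle_q=\frac{a_i+u_i}{a_{(j)}+u_{(j)}},\qquad \tilde\theta_i=\exp\langle\log\theta_i\rangle_q,$$

and write $\hat p=p(\cdot|\hat\theta)$ and $\tilde p=p(\cdot|\tilde\theta)$. Optimizing over $q(y_1,\dots,y_n)$ gives

$$F=\min_{u\ge0}\{R(u)+Q(u)\},\qquad Q(u)=-n\sum_x\bar p(x)\log\tilde p(x). \tag{2}$$

Each integrated block contributes its Kullback–Leibler divergence from the prior to $R$. Each point-estimated block contributes its negative log prior density. The stationary condition is

$$u=U(\tilde\theta),\qquad U_i(\theta)=n\sum_{x,y}\bar p(x)\,p(y|x,\theta)A_i(x,y). \tag{3}$$

Replacing $u$ by $U(\tilde\theta)$ is a coordinate descent step. It maps into a compact set, and it lowers $R+Q$ unless it leaves $q(\theta)$ unchanged. Hence (2) has a minimizer satisfying (3), and we call any such minimizer a *solution*. These statements remain true for real $n>0$ and any distribution $\bar p$ on $\mathcal X^*$.

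## 3 Theoretical Analysis

Below, $C$ denotes constants that depend only on the model, the hyperparameters and $p^*$.

### 3.1 Asymptotic Form of the Free Energy

A set $E$ of coordinates *visits* the blocks that it intersects. Its cost is

$$c(E)=\sum_{j\text{ visited by }E}\Big\{\omega_j(|E\cap j|-1)+\sum_{i\in j\setminus E}a_i\Big\}. \tag{4}$$

For VB, each free parameter costs $1/2$, each zero in a visited block costs its hyperparameter, and unvisited blocks cost nothing. For LDA, (4) is the coefficient found in [12]. We extend it to nonnegative vectors by

$$c(e)=\int_0^\infty c(\{i:e_i>s\})\,ds=\sum_j\Big\{(a_{(j)}-\omega_j)\max_{i\in j}e_i-\sum_{i\in j}(a_i-\omega_j)e_i\Big\}. \tag{5}$$

This is the Lovász extension of (4). It is Lipschitz and positively homogeneous. The next lemma is the Stirling computation of [12], written for a general model.

**Lemma 1** *For all $u\ge0$, with the logarithm taken coordinatewise,*

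$$|R(u)-c(\log(1+u))|\le C,\qquad \hat\theta_i\,e^{-1/(a_i+u_i)}\le\tilde\theta_i\le\hat\theta_i.$$

We next describe which orders of magnitude are compatible with the truth. Let

$$D(\theta)=\sum_x\Big(\sqrt{p(x|\theta)}-\sqrt{p^*(x)}\Big)^2.$$

A *path* is a semialgebraic map $n\mapsto\theta(n)\in\Omega$, defined for large real $n$, with $D(\theta(n))=O(1/n)$. A positive semialgebraic function is asymptotic to a constant times a rational power. Therefore

$$1+n\mu_i(\theta(n))\asymp n^{e_i}$$

for rational *exponents* $e_i\in[0,1]$. Let $\mathcal T$ be the closure of the set of exponent vectors of paths. It does not depend on the hyperparameters or on the learning method.

**Lemma 2** *The set $\mathcal T$ is a nonempty finite union of polytopes with rational vertices. Each rational point of $\mathcal T$ is the exponent vector of a path. For all $n\ge1$ and $\theta\in\Omega$,*

$$\min_{e\in\mathcal T}\|\log(1+n\mu(\theta))-e\log n\|_\infty\le C+2\log(1+nD(\theta)). \tag{6}$$

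**Theorem 1** *Let*

$$\lambda=\min_{e\in\mathcal T}\int_0^1c(\{i:e_i>s\})\,ds, \tag{7}$$

*and let $\mathcal T_{\min}$ be the set of minimizers. For all sufficiently large $n$, every distribution $\bar p$ on $\mathcal X^*$, and every solution $u$,*

$$|F-S-\lambda\log n|+nD(\hat\theta)+\min_{e\in\mathcal T_{\min}}\|\log(1+u)-e\log n\|_\infty\le C(1+\|\xi_n\|^2). \tag{8}$$

*In particular, $F=S+\lambda\log n+O_p(1)$. As a function of the hyperparameters, $\lambda$ is the minimum of finitely many affine functions with rational coefficients. The set $\mathcal T_{\min}$ is a finite union of polytopes with rational vertices.*

Thus the phase diagram always consists of finitely many convex polyhedral regions. The $\log\log n$ term that can occur in the exact Bayes free energy [1] never occurs in VB.

### 3.2 Limit Law and Generalization Error

Let $p^{\rm pred}(x)=\langle p(x|\theta)\rangle_q$ be the predictive distribution. Define the generalization error, the training error, and the mean-field gap by

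$$G_n=\sum_xp^*\log\frac{p^*}{p^{\rm pred}},\qquad T_n=\sum_x\bar p\log\frac{p^*}{p^{\rm pred}},\qquad \Delta_n=\sum_x\bar p\log\frac{p^{\rm pred}}{\tilde p}.$$

The gap $\Delta_n$ can be computed from the data and the fitted posterior. If there are several solutions, we take the lexicographically smallest.

**Theorem 2** *There is a concave function $W:V\to\mathbb R$ such that, jointly in distribution,*

$$F-S-\lambda\log n\to W(\xi),\qquad \sqrt n\,\frac{p^{\rm pred}-p^*}{\sqrt{p^*}}\Big|_{\mathcal X^*}\to-\nabla W(\xi). \tag{9}$$

*The variables $\hat\theta$, $nG_n$, $nT_n$ and $n\Delta_n$ converge jointly with these. For a finite constant $\gamma$,*

$$\mathbb E\,G_n=\gamma/n+o(1/n).$$

*If $p^*$ is positive, then $\gamma=\frac12\mathbb E\|\nabla W(\xi)\|^2$. For every realizable $p^*$, the following equation of state holds:*

$$\frac{G_n+T_n}{2}+\Delta_n=\frac\lambda n+o_p\Big(\frac1n\Big). \tag{10}$$

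Eq.(10) is a VB counterpart of Watanabe's identity for the sum of the Bayes generalization and cross-validation errors [13]. In exact Bayesian learning, the generalization error and the free energy have the same coefficient. In VB learning, $\gamma$ and $\lambda$ can differ, as we see next.

### 3.3 VB Learning with Small Hyperparameters

In this subsection all blocks are integrated. The *pattern* of $\theta$ is $E(\theta)=\{i:\mu_i(\theta)>0\}$.

**Corollary 1** *If $\alpha_i\le1/2$ for all $i$, then*

$$\lambda=\min\{c(E(\theta)):p(\cdot|\theta)=p^*\}. \tag{11}$$

*If $\alpha_i<1/2$ for all $i$, then $\mathcal T_{\min}$ consists of the indicator vectors of the minimizing patterns. Each expected count is then either bounded or of order $n$, in the sense of (8).*

For LDA with $\alpha=\eta=1/2$, Eq.(11) gives $2\lambda=M(H-1)+(L-1)\operatorname{rank}_+P^*$, where $P^*=B^*\Theta^{*\top}$. The nonnegative rank is NP-hard to compute [14], so no simple closed form for $\lambda$ should be expected in general.

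The bound $1/2$ in Corollary 1 cannot be raised.

**Proposition 1** *For LDA with $L=M=4$ and $H=3$, there is a positive realizable $P^*$ with the following property. For all $\alpha>0$ and $\eta>1/2$, every point of $\mathcal T_{\min}$ has a coordinate in $[1/2,1)$.*

A pattern $E$ has $d(E)=\sum_{j\text{ visited}}(|E\cap j|-1)$ free parameters. It defines the submodel $\mathcal P_E=\{p(\cdot|\theta):E(\theta)=E\}$. We call $E$ *nonredundant* if $\dim\mathcal P_E=d(E)$. We call it *proper* if $\mathcal P_E$ has smaller dimension than the set of all distributions in the model.

**Theorem 3** *Let $E^*$ be a nonredundant pattern whose distributions are positive, let $d=d(E^*)$, and let $\alpha_i<1/2$ for all $i$. The following hold for almost every $p^*\in\mathcal P_{E^*}$ with respect to $d$-dimensional volume.*

1. *Suppose that every minimizing pattern in (11) has at most $d$ free parameters. This is automatic if $\sum_i\alpha_i\le1/2$. Then $2nG_n\to\chi^2_d$ in distribution, and $\gamma=d/2$.*
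2. *If $E^*$ is proper, the generalization error $G_k^{\rm Bayes}$ of the exact Bayes predictive distribution after $k$ observations satisfies*
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k<n}\mathbb E\,G_k^{\rm Bayes}>\frac d2.$$

In case 1, the same average for VB tends to $d/2$, the parametric value for the true submodel. The comparison is for a fixed truth and is not uniform in $p^*$. For LDA, much larger hyperparameters are allowed.

**Corollary 2** *Consider LDA with $\alpha=\eta<1/2$ and $H^*<\min(L,M,H)$ true topics. Suppose that each true topic has one word that no other topic uses, and that all other entries of $B^*\in\mathbb R^{L\times H^*}$ and $\Theta^*\in\mathbb R^{M\times H^*}$ are positive. For almost every such truth, both conclusions of Theorem 3 hold with $d=H^*(L+M-H^*)-M$, and*

$$\lambda=(\tfrac12-\alpha)d+\alpha\{M(H-1)+H^*(L-1)\}.$$

### 3.4 Sparsity Thresholds for LDA

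A *rectangle* is a nonempty product $I\times J$ of a set of words and a set of documents on which $P^*$ is positive. Table 1 defines a threshold $\alpha_c$ for each method. The *size* of a topic is the expected number of tokens that the solution assigns to it.

Table 1: Sparsity thresholds. The minima are over all rectangles.

| Method | $\alpha_c$ | $\alpha_c$ when $P^*$ is positive |
|---|---|---|
| VB | $\frac12+\min\frac{(\lvert I\rvert-1)/2+\eta(L-\lvert I\rvert)}{\lvert J\rvert}$ | $\frac12+\frac{L-1}{M}\min(\eta,\frac12)$ |
| PBA ($\eta>1$) | $\frac12+(\eta-1)\min\frac{L-\lvert I\rvert}{\lvert J\rvert}$ | $\frac12$ |
| PBB ($\alpha>1$) | $1+\min\frac{(\lvert I\rvert-1)/2+\eta(L-\lvert I\rvert)}{\lvert J\rvert}$ | $1+\frac{L-1}{M}\min(\eta,\frac12)$ |
| MAP ($\alpha,\eta>1$) | $1+(\eta-1)\min\frac{L-\lvert I\rvert}{\lvert J\rvert}$ | $1$ |

**Theorem 4** *Fix $L,M,P^*,\alpha,\eta$. There is a constant $K$ such that the following hold in probability as $n\to\infty$, for each fixed $H\ge\max(2,\operatorname{rank}_+P^*)$.*

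1. *If $\alpha<\alpha_c$, all but at most $K$ topics have bounded size.*
2. *If $\alpha>\alpha_c$, every topic has size at least of order $\sqrt n$. If $H$ is also sufficiently large, all but at most $K$ topics have size of order $n$.*

For VB with $\eta>1/2$, the solution is classified in [12] as sparse when $\alpha<\frac12+\frac{L-1}{2\max_hM^{*(h)}}$. Here $M^{*(h)}$ is the number of documents that use true topic $h$. If $P^*$ is positive and no topic occurs in every document, this bound exceeds $\alpha_c$. Between the two values no topic is emptied, and the solution is dense for large $H$.

## 4 Conclusion

The VB free energy of a discrete latent variable model is determined by counting parameters and zeros at every order of magnitude. This yields a general learning coefficient, a limit law, an equation of state, and exact sparsity thresholds for LDA. We have evaluated $\gamma$ in closed form only under the conditions of Theorem 3. Growing models, unrealizable truths, and local minima are outside the scope of this analysis.

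## A Proof of Lemma 1

Let $\beta=a+u$, and let $\Psi$ be the digamma function. Up to a constant, an integrated block contributes

$$\log\Gamma(\beta_{(j)})-\sum_{i\in j}\log\Gamma(\beta_i)+\sum_{i\in j}u_i\big(\Psi(\beta_i)-\Psi(\beta_{(j)})\big)$$

to $R$. For $z$ bounded away from zero, $\log\Gamma(z)=(z-\frac12)\log z-z+O(1)$. Also $-1/z\le\Psi(z)-\log z\le0$. The contribution is therefore

$$(a_{(j)}-\omega_j)\log\beta_{(j)}-\sum_{i\in j}(a_i-\omega_j)\log\beta_i+O(1).$$

A point-estimated block contributes $-\sum_{i\in j}a_i\log\hat\theta_i$ plus a constant, which has the same form. Now $\log\beta_i=\log(1+u_i)+O(1)$ and $\log\beta_{(j)}=\max_{i\in j}\log(1+u_i)+O(1)$. This gives the first claim.

The lower bound on $\tilde\theta_i$ follows from the bounds on $\Psi$. The upper bound is Jensen's inequality. $\square$

## B Proof of Lemma 2

We use the following theorem ([16]; see also [15]). Let $\mathbb K$ be a real closed field with a nontrivial convex valuation. Then the coordinatewise valuation of a semialgebraic subset of $\mathbb K_{>0}^k$ is a finite Boolean combination of half-spaces with integer coefficients and with constants in the value group.

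Let $\mathbb K$ be the field of germs at $+\infty$ of real semialgebraic functions. The growth exponent is a convex valuation on it, with value group $\mathbb Q$. Apply the theorem to

$$\{(n,\,1+n\mu(\theta)):\ n\ge1,\ \theta\in\Omega,\ nD(\theta)\le1\},$$

interpreted over $\mathbb K$, and take the slice on which $n$ has exponent $1$. Rescaling $n$ by a factor of order one does not change exponents. The slice is therefore exactly the set of exponent vectors of paths. It is bounded, and it is nonempty because the constant map $\theta^*$ is a path. Its closure $\mathcal T$ is thus a finite union of rational polytopes.

Let $e\in\mathcal T$ be rational. The function

$$\varphi(n)=\min_{nD(\theta)\le1}\exp\|\log(1+n\mu(\theta))-e\log n\|_\infty$$

is semialgebraic. Since $e$ is a limit of exponent vectors, $\varphi(n)=O(n^\epsilon)$ for every $\epsilon>0$. Hence $\varphi$ is bounded. A semialgebraic choice of minimizers is a path with exponent vector $e$.

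Let $\ell(n,\theta)$ be the left side of (6). The sup-norm distance to $\mathcal T$ is a minimum of maxima of finitely many rational affine functions. Hence $\exp\ell$ is semialgebraic for $n>1$. A semialgebraic choice of maximizers of $\ell(n,\cdot)$ over $\{nD\le1\}$ is a path. Its exponent vector lies in $\mathcal T$, so $\ell$ is bounded along it. Thus $\ell\le C$ whenever $nD\le1$ and $n\ge n_1$, for some $n_1$.

For general $\theta$, put $n'=n/(1+nD(\theta))$, so that $n'D(\theta)\le1$. If $n'\ge n_1$, then $\ell(n,\theta)\le\ell(n',\theta)+2\log(1+nD)$. Otherwise $\ell(n,\theta)\le C+\log n\le C+\log(1+nD)$. This proves (6). $\square$

## C Proof of Theorem 1

Put $\rho=1+\|\xi_n\|^2$. We first compare empirical and expected usages.

**Lemma 3** *Fix $c_0>0$. Suppose that $\theta\in\Omega$, that $c_0\theta\le\theta'\le\theta$, and that $p(\cdot|\theta')>0$ on $\mathcal X^*$. Then*

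$$\|\log(1+U(\theta'))-\log(1+n\mu(\theta))\|_\infty\le C+\log(\rho+nD(\theta)).$$

*Proof.* Fix a small $\epsilon>0$. Both logarithms lie in $[0,\log(1+Cn)]$, so the claim is immediate if $\rho+nD\ge\epsilon n$.

Otherwise, $\bar p$ and $p(\cdot|\theta)$ are both at least $p^*/2$ on $\mathcal X^*$. Since $p(y|x,\theta')\asymp p(y|x,\theta)$, we have

$$U_i(\theta')\asymp n\sum_{x\in\mathcal X^*}\sum_yA_i(x,y)\,p(x,y|\theta).$$

The remaining part of $n\mu_i(\theta)$ is at most $Cn\sum_{x\notin\mathcal X^*}p(x|\theta)\le CnD(\theta)$. $\square$

**The minimization problem.** Subdivide the polytopes of $\mathcal T$ by the hyperplanes $e_i=e_{i'}$. On each resulting rational polytope, (5) is linear in $e$. For fixed $e$, it is affine in the hyperparameters. So $\lambda$ is a minimum over a fixed finite set of rational vertices, and $\mathcal T_{\min}$ is a union of faces. Writing a point as a convex combination of the vertices of its polytope also gives

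$$\operatorname{dist}(e,\mathcal T_{\min})\le C\,(c(e)-\lambda)\qquad(e\in\mathcal T). \tag{12}$$

**Upper bound.** By Lemma 2, some path $\theta=\theta(n)$ has its exponent vector in $\mathcal T_{\min}$. For large $n$, we have $p(\cdot|\theta)\ge p^*/2$. Take $u=U(\theta)$ in (2). Lemmas 1 and 3 give $R(u)\le\lambda\log n+C\rho$. Jensen's inequality with weights $p(y|x,\theta)$ gives

$$Q(u)\le-n\sum_x\bar p(x)\log p(x|\theta)+\sum_iu_i\log\frac{\theta_i}{\tilde\theta_i}.$$

In each block, $\sum u_i\log\theta_i\le\sum u_i\log(u_i/u_{(j)})$. By Lemma 1, the block therefore contributes at most

$$u_{(j)}\log\Big(1+\frac{a_{(j)}}{u_{(j)}}\Big)+\sum_{i\in j}\frac{u_i}{a_i+u_i}\le C$$

to the last sum. A block with $u_{(j)}=0$ contributes zero. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we also get

$$n\sum_x\bar p\log\frac{p^*}{p(\cdot|\theta)}\le n\,\mathrm{KL}(\bar p\,\|\,p(\cdot|\theta))\le C(\|\xi_n\|^2+nD(\theta))\le C\rho.$$

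Therefore

$$F-S\le\lambda\log n+C\rho. \tag{13}$$

**Lower bound.** Let $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Recall that $\mathsf h^2\le\mathrm{KL}\le\chi^2$, and that $\mathsf h^2(\bar p,p(\cdot|\theta))\ge D(\theta)/2-\mathsf h^2(\bar p,p^*)$. Hence every $\theta\in\Omega$ satisfies

$$n\sum_x\bar p\log\frac{p^*}{p(\cdot|\theta)}=n\,\mathrm{KL}(\bar p\,\|\,p(\cdot|\theta))-n\,\mathrm{KL}(\bar p\,\|\,p^*)\ge\frac{nD(\theta)}2-2\|\xi_n\|^2. \tag{14}$$

Let $u$ be a solution, and write $D=D(\hat\theta)$. Apply Lemma 3 to $(\theta,\theta')=(\hat\theta,\tilde\theta)$, and use (3) and (6). This gives a point $e\in\mathcal T$ with

$$\|\log(1+u)-e\log n\|_\infty\le C+3\log(\rho+nD). \tag{15}$$

Since $\tilde p\le\hat p$, Lemma 1 and (14) imply

$$F-S\ge c(e)\log n+\frac{nD}2-C\log(\rho+nD)-C\rho\ge c(e)\log n+\frac{nD}4-C\rho.$$

Comparing with (13), and using $c(e)\ge\lambda$, we obtain

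$$|F-S-\lambda\log n|\le C\rho,\qquad nD\le C\rho,\qquad(c(e)-\lambda)\log n\le C\rho.$$

Together with (12) and (15), this proves (8). $\square$

## D Proof of Theorem 2

### D.1 Uniform Bounds

Lemma 3 and (8) give $1+n\mu_i(\hat\theta)\le C\rho(1+u_i)$. By Lemma 1 and $1-e^{-z}\le z$,

$$0\le\sum_{x,y}\big(\hat p(x,y)-\tilde p(x,y)\big)\le\sum_i\frac{\mu_i(\hat\theta)}{a_i+u_i}\le\frac{C\rho}n. \tag{16}$$

Jensen's inequality gives $p^{\rm pred}\ge\tilde p$. Both $p^{\rm pred}$ and $\hat p$ sum to one, so both are within $C\rho/n$ of $\tilde p$ in $\ell_1$. With (8), this gives $\mathsf h^2(p^{\rm pred},p^*)\le C\rho/n$.

If $\rho\le\epsilon n$ for a small fixed $\epsilon$, the $\chi^2$ bound yields $nG_n\le C\rho$. Otherwise we use $\tilde\theta_i\ge1/(Cn)$, which yields $G_n\le C\log n$. In both cases $nG_n\le C\rho^2$. Hence $nG_n$ is uniformly integrable.

Let $w$ denote the second statistic in (9). For bounded $\xi_n$, these bounds show that $w$ and $n\Delta_n$ are bounded, and that

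$$\sqrt{np^*}\log\frac{\tilde p}{p^*}=w+O(n^{-1/2}),\qquad nT_n=nG_n-\xi_n^\top w+O(n^{-1/2}),\qquad w^\top\sqrt{p^*}=O(n^{-1/2}). \tag{17}$$

If $p^*$ is positive, Taylor expansion also gives $nG_n=\frac12\|w\|^2+O(n^{-1/2})$.

### D.2 Existence of the Limits

There is an o-minimal expansion of the real field in which $\exp$ and the restriction of $\Gamma$ to $(0,\infty)$ are definable [17]. Then $\log$ and $\Psi$ are definable as well. We use the following standard facts [18]:

- A definable function of one variable is eventually monotone and $C^1$.
- Definable functions are continuous on the cells of some cell decomposition.
- The frontier $\overline Z\setminus Z$ of a nonempty definable set $Z$ has smaller dimension than $Z$.

**Lemma 4** *Let $f(n,v)$ be bounded and definable for large real $n$ and for $v$ in an open ball of $V$. For almost every $v$, the limit of $f(n,v')$ as $(n,v')\to(\infty,v)$ exists.*

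*Proof.* Put $k=\dim V$ and $\tau=1/n$. Take a cell decomposition of the $(v,\tau)$ domain, with $\tau$ as the last coordinate, such that $f$ is continuous on each cell. Let $v$ lie in an open cell of the base. Then $f$ is continuous on the product of a small ball around $v$ with an interval $(0,\epsilon)$. These products are connected, so the cluster values of $f$ at $(v,0)$ form an interval.

The triples $(v,0,\text{cluster value})$ lie in the frontier of the graph of $f$, which has dimension at most $k$. Hence the interval is a single point for all $v$ outside a set of dimension less than $k$. $\square$

Regard each statistic as a function of real $n$ and $v\in V$, by setting $\bar p=p^*+v\sqrt{p^*/n}$. The selected solution is definable in $(n,v)$. So are

$$f=F-S-\lambda\log n,\quad w,\quad\hat\theta,\quad nG_n,\quad nT_n,\quad n\Delta_n.$$

They are bounded on balls by (8) and Section D.1, so Lemma 4 applies to them. By the Skorokhod representation, we may assume that $\xi_n\to\xi$ almost surely. Since $\xi$ has a density on $V$, all these statistics converge jointly. Uniform integrability gives the convergence of $n\,\mathbb EG_n$.

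By eventual monotonicity, $W(v)=\lim_nf(n,v)$ exists for every $v$. By (2),

$$f(n,v)=\min_{u\ge0}\Big\{R(u)+\sum_{x\in\mathcal X^*}\big(np^*+v\sqrt{np^*}\big)\log\frac{p^*}{\tilde p}\Big\}-\lambda\log n. \tag{18}$$

This is concave in $v$, so $W$ is concave. Insert the solution at $v$ into the problem at $v'$, and use (17). In the limit,

$$W(v')\le W(v)-(v'-v)^\top w_\infty(v),$$

where $w_\infty(v)=\lim_nw(n,v)\in V$. Thus $w_\infty=-\nabla W$ wherever $W$ is differentiable, which is almost everywhere. This proves (9) and the formula for $\gamma$.

### D.3 The Equation of State

Fix $v$. For large $n$, the function $f(\cdot,v)$ is $C^1$. Freezing $u$ in (18) at the solution for a given $n$ produces a smooth upper bound on $f(\cdot,v)$ that touches it at $n$. The derivatives agree there, so

$$n\frac{\partial f}{\partial n}=\frac n2\sum_{x\in\mathcal X^*}(p^*+\bar p)\log\frac{p^*}{\tilde p}-\lambda=:g(n,v).$$

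On $\mathcal X^*$ we have $\log(p^{\rm pred}/\tilde p)=O(1/n)$. Hence, uniformly for bounded $v$,

$$g=n\Big(\frac{G_n+T_n}2+\Delta_n\Big)-\lambda+O(n^{-1/2}).$$

The function $g(\cdot,v)$ is bounded and definable, so it has a limit. A nonzero limit would make $|f|$ grow like $\log n$, contradicting (8). The limit is therefore zero for every $v$. Lemma 4 now gives $g(n,\xi_n)\to0$ in probability, which is (10). $\square$

## E Proof of Corollary 1

Adding a coordinate $i$ to $E$ changes (4) by $\frac12-\alpha_i$ if its block is already visited. Otherwise it changes (4) by $\alpha_{(j)}-\alpha_i>0$. So $c$ is nondecreasing on sets, and it is strictly increasing if all $\alpha_i<1/2$.

A path with exponent vector $e$ converges to some $\theta_\infty$ with $p(\cdot|\theta_\infty)=p^*$. Moreover $E(\theta_\infty)=\{i:e_i=1\}$. By (5), $c(e)\ge c(E(\theta_\infty))$. In the strict case, equality forces $e$ to be the indicator vector of $E(\theta_\infty)$.

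Constant paths attain these indicator vectors, and rational points are dense in $\mathcal T_{\min}$. Both claims follow from Lemma 2. $\square$

## F Proof of Proposition 1

Let $P_0$ be the $4\times4$ circulant matrix with first row $(\frac12,\frac12,0,0)$. It has rank $3$. Its nonnegative rank is $4$, because it has eight positive entries and a rectangle contains at most two of them.

Put $P_\epsilon=(1-\epsilon)P_0+\epsilon/4$ entrywise. For $\epsilon$ near $1$, the columns form a small square around the center of the simplex, so they lie in a triangle inside the simplex. By compactness there is a least $\epsilon_0\in(0,1)$ for which $P_{\epsilon_0}$ has a factorization with three topics. Take $P^*=P_{\epsilon_0}$, which is positive and has rank $3$.

In every such factorization, $B$ has a zero entry. Otherwise we could replace $B$ by $(1+s)B-s/4$ for small $s>0$, and this would lower $\epsilon_0$. So every path has a $B$-exponent below $1$. The same holds at every point of $\mathcal T$, since the subset where all $B$-exponents equal $1$ would otherwise contain a rational point.

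Since $P^*$ has rank $3$, each column of $B$ has maximal exponent $1$ on every path. Mix each column with the uniform distribution, with weight $n^{-1/2}$. The result is a path, because $P^*$ is positive. The $B$-exponents below $1/2$ rise to $1/2$, and all other exponents stay the same. For $\eta>1/2$, any such rise strictly lowers (5). Thus all $B$-exponents are at least $1/2$ at the rational points of $\mathcal T_{\min}$, and hence on all of $\mathcal T_{\min}$. $\square$

## G Proof of Theorem 3

### G.1 Patterns and Genericity

The polynomial $Z(\theta)=\sum_{x,y}p(x,y|\theta)$ equals one on $\Omega$. At each point of $\Omega$, the derivative $\partial_iZ$ is therefore the same for all $i$ in a block. Since $\mu_i=\theta_i\partial_iZ$, we get $\mu_i=\theta_i\mu_{(j)}$. So in a visited block, $\theta_i>0$ exactly when $i\in E(\theta)$.

Let $\phi_E(\theta)$ be the part of the polynomial $p(\cdot|\theta)$ whose monomials involve only coordinates in $E$. If $E(\theta)=E$, all other monomials vanish, and $p(\cdot|\theta)=\phi_E(\theta)$. The pattern depends only on which coordinates are zero. Hence $\mathcal P_E$ is the image under $\phi_E$ of a product of open simplices of total dimension $d(E)$.

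Let $\mathcal W$ be the closure of the union of all $\mathcal P_E$ with $d(E)\le d$. It is semialgebraic of dimension $d$. We exclude two sets of truths:

- the points near which $\mathcal W$ is not a $d$-dimensional $C^1$ manifold;
- for each pattern $E$, the image of the points where the differential of $\phi_E$ on its product of simplices has rank less than $d$.

By stratification, both sets have dimension less than $d$. For the remaining $p^*$, every pattern that represents $p^*$ has $d(E)\ge d$. Let $V_0\subset V$ be the tangent space of $\mathcal W$ at $p^*$, divided coordinatewise by $\sqrt{p^*}$.

### G.2 VB Learning

If $\sum_i\alpha_i\le1/2$, then $c(E^*)<(d+1)/2$. Since $c(E)\ge d(E)/2$, every minimizing pattern has $d(E)\le d$, as claimed.

Consider any sequence with $\xi_n\to v$. By Corollary 1 and (8), we may pass to a subsequence along which $\hat\theta\to\theta_\infty$, $w\to w_\infty$, and

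$$u_i\asymp n\quad(i\in E),\qquad u_i=O(1)\quad(i\notin E)$$

for one minimizing pattern $E$. Lemma 3 gives $\mu_i(\hat\theta)\asymp1$ on $E$ and $\mu_i(\hat\theta)=O(1/n)$ off $E$. Thus $E(\theta_\infty)=E$ and $\hat p=\phi_E(\hat\theta)+O(1/n)$.

Renormalizing the coordinates in $E$ within each visited block changes them by $O(1/n)$. So $\hat p$ is within $O(1/n)$ of $\mathcal P_E\subset\mathcal W$. Since $p^{\rm pred}=\hat p+O(1/n)$, we obtain $w_\infty\in V_0$.

For $i\in E\cap j$, Eqs.(3) and (16) give

$$\frac{u_i}n=\hat\theta_i\sum_x\frac{\bar p(x)}{\hat p(x)}\,\partial_ip(x|\hat\theta)+O(1/n).$$

Also $u_i/(n\hat\theta_i)=u_{(j)}/n+O(1/n)$, and the main term does not depend on $i$. Let $z$ be a direction supported on $E$ that sums to zero in each block. Since $\sum_x\partial_zp(x|\hat\theta)=0$, we conclude that

$$\sum_x\frac{\bar p(x)-\hat p(x)}{\hat p(x)}\,\partial_zp(x|\hat\theta)=O(1/n).$$

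Multiply by $\sqrt n$ and pass to the limit. This shows that $v-w_\infty$ is orthogonal to $\partial_z\phi_E(\theta_\infty)/\sqrt{p^*}$. By our choice of $p^*$, these vectors span $V_0$.

Hence $w_\infty$ is the orthogonal projection of $v$ onto the $d$-dimensional space $V_0$, whichever subsequence was taken. Claim 1 follows from Theorem 2 and $nG_n=\frac12\|w\|^2+o(1)$.

### G.3 Exact Bayesian Learning

We refine the volume argument of Rissanen [19]. Let $\pi$ be the prior. The Zariski closure of $\mathcal P_{E^*}$ has dimension $d$, and $E^*$ is proper. So some polynomial $\psi$ vanishes on $\mathcal P_{E^*}$ while $\psi(p(\cdot|\theta))$ is not identically zero on $\Omega$.

On a bounded set, the region where a nonzero polynomial has modulus at most $r$ has volume bounded by a constant times a positive power of $r$. The Dirichlet density is in $L^s$ for some $s>1$. Hölder's inequality therefore gives an $\epsilon>0$ with

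$$\pi\{\operatorname{dist}(p(\cdot|\theta),\mathcal P_{E^*})\le r\}\le Cr^{2\epsilon}.$$

Put $m(p^*,r)=\pi\{\|p(\cdot|\theta)-p^*\|\le r\}$. On a compact smooth $d$-dimensional patch of $\mathcal P_{E^*}$, Fubini's theorem gives $\int m(p^*,r)\,dp^*=O(r^{d+2\epsilon})$. Apply Markov's inequality and the Borel–Cantelli lemma along $r=2^{-k}$. It follows that $m(p^*,r)=O(r^{d+\epsilon})$ for almost every $p^*$ in the patch. Countably many patches cover $\mathcal P_{E^*}$ up to a null set.

For such $p^*$, the inequality $D(\theta)\ge\|p(\cdot|\theta)-p^*\|^2/4$ yields $\int e^{-nD/2}d\pi=O(n^{-(d+\epsilon)/2})$. Let $F^{\rm Bayes}$ be the negative log marginal likelihood. The chain rule and (14) give

$$\sum_{k<n}\mathbb E\,G^{\rm Bayes}_k=\mathbb E(F^{\rm Bayes}-S)\ge\frac{d+\epsilon}2\log n-C.$$

This proves claim 2. $\square$

## H Proof of Corollary 2

The true pattern has $M(H^*-1)+H^*(L-H^*)=d$ free parameters, and $P^*$ is positive. For almost every truth, $\Theta^*$ and $P^*$ have rank $H^*$. The rows of $P^*$ for the exclusive words then determine the columns of $\Theta^*$ up to scale. The row sums of $\Theta^*$ fix the scales, and $B^*$ is determined in turn.

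The parametrization is thus generically injective. So the pattern is nonredundant, and null sets of distributions pull back to null sets of parameters. The same count for $H^*+1$ topics gives a dimension larger by $L+M-2H^*-1>0$, so the pattern is proper.

For $\alpha=\eta$, a pattern $E$ that uses $H'$ topics has

$$c(E)=(\tfrac12-\alpha)d(E)+\alpha\{M(H-1)+H'(L-1)\}.$$

If $E$ represents $P^*$, then $H'\ge H^*$ by the rank, and $d(E)\ge d$ by Section G.1. The true pattern attains both bounds. Hence it is a minimizer, and every minimizer has $d(E)=d$. Corollary 1 and Theorem 3 now apply. $\square$

## I Proof of Theorem 4

In LDA, the condition $D=O(1/n)$ means that $P-P^*=O(n^{-1/2})$, with $P_{l,m}=O(1/n)$ wherever $P^*_{l,m}=0$. For a path, write the exponents as $e^\Theta_{m,h}$ and $e^B_{l,h}$. The size of topic $h$ has exponent

$$t_h=\max_me^\Theta_{m,h}=\max_le^B_{l,h}.$$

Let $(a_\Theta,\omega_\Theta)$ and $(a_B,\omega_B)$ be the constants of Section 2.2 for the two kinds of block. Eq.(5) becomes $c(e)=M(Ha_\Theta-\omega_\Theta)+\sum_hk_h$, where

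$$k_h=(La_B-\omega_B)t_h-(a_B-\omega_B)\sum_le^B_{l,h}-(a_\Theta-\omega_\Theta)\sum_me^\Theta_{m,h}.$$

For a rectangle, define

$$\kappa(I,J)=\omega_B(|I|-1)+a_B(L-|I|)-(a_\Theta-\omega_\Theta)|J|.$$

Let $\kappa_-$ and $\kappa_+$ be its minimum and maximum. By Table 1, $\kappa_-$ has the sign of $\alpha_c-\alpha$. On a constant path, a nonempty topic supported on $I\times J$ has $k_h=\kappa(I,J)$.

For $0<s<t_h$, put $I_s=\{l:e^B_{l,h}>t_h-s\}$ and $J_s=\{m:e^\Theta_{m,h}>s\}$. Both sets are nonempty. For $(l,m)\in I_s\times J_s$, the quantity $nB_{l,h}\Theta_{m,h}$ has exponent $e^B_{l,h}+e^\Theta_{m,h}-t_h>0$. Hence $P^*_{l,m}>0$, and $I_s\times J_s$ is a rectangle. Integrating over $s$ gives

$$k_h=\int_0^{t_h}\kappa(I_s,J_s)\,ds\ge t_h\kappa_-. \tag{19}$$

A topic with $t_h\le1/2$ can be emptied by setting its weights to zero and renormalizing the rows of $\Theta$. The result is a path, and the exponents of the other topics do not change.

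We prove the claims for paths whose exponent vectors lie in $\mathcal T_{\min}$. The conclusions are closed conditions on the exponents, and rational points are dense in $\mathcal T_{\min}$. They therefore hold on all of $\mathcal T_{\min}$, and (8) transfers them to the solution.

**When $\alpha<\alpha_c$.** Here $\kappa_->0$. By (19), emptying a topic with $0<t_h\le1/2$ would lower the cost. So every positive $t_h$ exceeds $1/2$.

If $H\ge L$, the factorization into single-word topics shows that $\sum_hk_h\le L\kappa_+$ at the optimum. Hence at most $2L\kappa_+/\kappa_-$ topics have $t_h>0$. This bound is trivial if $H<L$, and claim 1 follows.

**When $\alpha>\alpha_c$.** Here $\kappa_-<0$. Let $I\times J$ attain it. Suppose that $t_h<1/2$. Empty topic $h$, make it uniform on $I$, give it weight $n^{-1/2}$ in the documents of $J$, and renormalize. This yields a path on which the topic costs $\kappa_-/2<t_h\kappa_-$, contradicting optimality. Thus $t_h\ge1/2$ for all $h$.

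For the last assertion, define the excess $r_h=k_h-\kappa_-$. By (19), $r_h\ge(1-t_h)|\kappa_-|\ge0$. Optimal paths minimize $\sum_hr_h$. Put $H_0=LM+4^{LM}$. We use two operations on the matrices $Y_h=(B_{l,h}\Theta_{m,h})_{l,m}$, whose sum is $P$.

1. *Duplication.* Splitting $Y_h$ into two halves gives two topics with the exponents of topic $h$.
2. *Removal.* Among any collection of more than $H_0$ topics there are two, either of which can be removed without changing $P$ or the exponents of the other topics.

To prove the second, choose from the collection a basis of its span with maximal volume. By Cramer's rule, every member has coordinates in $[-1,1]$ in this basis. More than $4^{LM}$ members lie outside the basis. So two of them satisfy $Y_h=Y_{h'}+\sum_gc_gY_g$, where $g$ runs over the basis and $|c_g|\le1/2$. Remove $Y_h$, double $Y_{h'}$, and multiply each $Y_g$ by $1+c_g$. The roles of $h$ and $h'$ can be exchanged. All choices can be made semialgebraically in $n$, so the indices are eventually constant and the result is a path.

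Let $r=\min_hr_h$ on an optimal path. At most $H_0$ topics have $r_h>r$. Otherwise we could remove one of them and duplicate a topic of least excess.

It remains to show that $r=0$ for large $H$. Remove topics until $H_0$ remain, always keeping one of least excess. Each removed topic had excess at least $r$. Conversely, duplication extends any path with $H_0$ topics to one with $H$ topics. Hence the remaining exponent vector minimizes

$$\sum_{h\le H_0}r_h+(H-H_0)\min_{h\le H_0}r_h \tag{20}$$

over the set $\mathcal T$ of the model with $H_0$ topics. This set does not depend on $H$.

The set contains a point with $\min_hr_h=0$. Indeed, take one topic with small constant weight on $I\times J$, and complete $P^*$ with single-word topics. Subdivide the set into finitely many polytopes on which $\sum_hr_h$ and $\min_hr_h$ are affine. For large $H$, no vertex with $\min_hr_h>0$ minimizes (20). Every minimizer is a convex combination of minimizing vertices of one polytope, so $r=0$.

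Thus all but at most $H_0$ topics have $r_h=0$, and hence $t_h=1$. This proves claim 2. $\square$
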